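\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\head}[1]{\medskip\noindent\underline{#1}\par\noindent}

\begin{document}
\title{\itshape Test on the components of mixture densities with unknown mixing weights: the exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent samples are divided into groups, and each group follows its own mixture of $M$ nonparametric densities. We test whether the samples share the same $M$ components when the mixing weights are entirely unknown. Over Sobolev classes of regularity $s>1/4$ we determine the exact detection threshold, constant included, for group sizes ranging from two to any power of the number of groups. Below the threshold no test is consistent. Above it, counting the eigenvalues of a kernel analysis of variance gives a consistent test, which adapts to the regularity without any loss. We also find the minimax rate as a function of the spread of the components. This shows when unknown weights allow the same rate as known ones.
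\end{abstract}

\section{Introduction}
\subsection{Mixture model with unknown varying mixing weights}

In a mixture with varying weights, all observations come from the same few components, in proportions which change across the sample (see Maiboroda and Sugakova \cite{MS}). Assuming these proportions known, Autin and Pouet \cite{AP1} tested whether two samples have the same components. They obtained the minimax rate $n^{-2s/(4s+1)}$ of the ordinary two-sample problem \cite{BT}, with upper and lower constants which do not match. Adaptation and ill-conditioned weights were studied in \cite{AP2,AP3}. In Section 4 of \cite{AP1} they asked which rule to use when the weights are not exactly known, how much is then lost, and how to choose the critical value. They expected random matrices to play a part.

We address these questions when it is only known which observations share the same weights. Here are two such situations.

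\head{Social science}
In the salary example of \cite{AP1}, the department of each employee is recorded. The composition of the departments by sex or origin may be unavailable, or only roughly predicted.

\head{Text analysis}
The embedded words of a document follow a mixture of topic densities, with unknown proportions specific to the document \cite{FKS}. One asks whether two corpora use the same topics.

\medskip
With unknown weights, Katz-Samuels et al.\ \cite{KBS} and Fan, Ke and Shi \cite{FKS} estimate the components under conditions which identify them, the latter at the minimax rate. Kasahara and Shimotsu \cite{KS} and Kwon and Mbakop \cite{KM} express the number of components of a nonparametric mixture as a rank, which \cite{KM} estimates consistently by thresholding singular values. Related questions are studied for functional data \cite{CP}, Gaussian location mixtures \cite{GN}, homogeneity of many multinomials \cite{CKT} and pairs of networks \cite{BAC}. We know of no published minimax theory for our testing problem, nor of an exact threshold for the number of components of a nonparametric mixture.

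Section \ref{s2} gives the exact threshold and an adaptive test with an explicit critical value. Section \ref{s3} treats rough weights and finds the minimax rate when the components are separated. Sections \ref{s4} and \ref{s5} contain open questions and proofs, and technical lemmas are in the Appendix.

Several ideas are borrowed. The shape of the kernel and the least favourable variances come from Ermakov \cite{Erm}, see also \cite{IS}. The threshold is a transition of Baik--Ben Arous--P\'ech\'e type \cite{BBP}, and our lower bound uses the second moment method as in \cite{PWBM}. The correction in our statistic is an analogue of the Bethe Hessian of a graph \cite{SKZ}. Following a resolvent while terms are added goes back at least to \cite{BSS,vSW}. Our main technical step is a recursion which is an exact martingale and which locates the transition for all group sizes at once, although the noise is not Gaussian and differs between groups.

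\subsection{Kernel framework}

Put $\widehat h(\nu)=\int h(x)e^{-i\nu x}dx$ and $\|h\|_{(s)}^2=\frac1{2\pi}\int|\nu|^{2s}|\widehat h(\nu)|^2d\nu$. We use the kernels $\Phi$ given by
$$\widehat\Phi(\nu)=c_\Phi\big(1-|\nu/J|^{2s}\big)_+,\qquad s,J,c_\Phi>0.$$
They satisfy
\begin{equation}\label{ker}
z:=\Phi(0)=\frac{2s}{2s+1}\,\frac{c_\Phi J}{\pi},\qquad
\|\Phi\|_2^2=\frac{8s^2}{(2s+1)(4s+1)}\,\frac{c_\Phi^2J}{\pi}.
\end{equation}
The reproducing kernel Hilbert space $\HH$ of $\Phi$ has norm $|h|^2=\frac1{2\pi}\int|\widehat h|^2/\widehat\Phi$ and inner product $\langle\cdot,\cdot\rangle$. We have $h(x)=\langle h,\Phi(\cdot-x)\rangle$ and $\|h\|_2^2\le c_\Phi|h|^2$. Euclidean norms are also written $|\cdot|$. We denote by $\Pi_V$ the orthogonal projection on $V$, and by $\lambda_k$ the $k$-th largest eigenvalue of an operator or a quadratic form.

\subsection{Mathematical description of the testing problem}

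We observe $G$ groups of size $m$, with $G$ even, and put $n=Gm$. The variables $X_{gi}$, $g\le G$, $i\le m$, are independent, and $X_{gi}$ has density
$$f_g=\sum_{u=1}^M\omega_u(g)p_u\quad(g\le G/2),\qquad f_g=\sum_{u=1}^M\sigma_u(g)q_u\quad(g>G/2).$$
The two halves are the samples $Y$ and $Z$. The probability vectors $\omega(g)$ and $\sigma(g)$ are unknown and arbitrary. The components are unknown elements of the set $\mathcal D(R)$ of densities on $\R$ bounded by $R$. The numbers $M\ge2$ and $R$ are known.

The distance $\max_u\|p_u-q_u\|_2$ used in \cite{AP1} can no longer separate the hypotheses. For instance, if $q_1=(p_1+p_2)/2$ and $q_2=p_2$, every mixture of $q_1,q_2$ is a mixture of $p_1,p_2$. We therefore measure how far the group densities are from lying in an affine space of dimension $M-1$. With $\bar f=G^{-1}\sum_gf_g$, define on $L_2(\R)$
$$\mathcal C=\frac1G\sum_{g=1}^G(f_g-\bar f)\otimes(f_g-\bar f),\qquad\rho(f)=\sqrt{\lambda_M(\mathcal C)}.$$
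To interpret $\rho$, let $w$ be the least number such that all $2M$ components are within distance $w$ of one affine space of dimension $M-1$. If the weight matrices $\frac2G\sum_g\omega(g)\omega(g)^T$ and $\frac2G\sum_g\sigma(g)\sigma(g)^T$ have eigenvalues at least $K$, as in \cite{AP1}, then
$$\sqrt{K/(2M)}\;w\le\rho(f)\le w.$$
Indeed, the least mean squared distance from the $f_g$ to such a space is $\sum_{k\ge M}\lambda_k(\mathcal C)\in[\rho^2,M\rho^2]$, and the residual of a mixture is the mixture of the residuals. No condition on $K$ is imposed below.

Let $\Theta_0$ be the set of $f=(f_1,\dots,f_G)$ obtained when $p_u=q_u$ for all $u$. For $s,L,r>0$, let $\Theta_1(r)$ be the set of $f$ with $\rho(f)\ge r$ such that any two of the $2M$ components differ by at most $2L$ in $\|\cdot\|_{(s)}$. We test
$$\mathcal H_0:\ f\in\Theta_0\qquad\text{against}\qquad\mathcal H_1:\ f\in\Theta_1(r).$$
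Only differences of components are assumed smooth, and only under $\mathcal H_1$.

\head{The minimax setting}
The risk of a test $\Delta$ and the minimax risk are
$$\mathcal R_n(\Delta,r)=\sup_{\Theta_0}\PP_f(\Delta=1)+\sup_{\Theta_1(r)}\PP_f(\Delta=0),\qquad\mathcal R_n^*(r)=\inf_\Delta\mathcal R_n(\Delta,r).$$

\begin{definition}\label{def}
A sequence $r_n$ is the minimax rate at level $\gamma\in(0,1)$ if there are $c_\gamma,C_\gamma>0$ such that $\limsup\mathcal R_n^*(Cr_n)\le\gamma$ for $C>C_\gamma$ and $\liminf\mathcal R_n^*(Cr_n)>\gamma$ for $C<c_\gamma$. It is the exact threshold if $\mathcal R_n^*(Cr_n)\to0$ for all $C>1$ and $\liminf\mathcal R_n^*(Cr_n)>0$ for all $C<1$.
\end{definition}

\head{Hypothesis on the model}
Limits are taken as $G\to\infty$, with $m=m_G$ satisfying $2\le m\le G^A$ for an arbitrary fixed $A$. We write
$$\bar m=m(m-1),\qquad v=\frac1{G\bar m}=\frac1{n(m-1)}.$$

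\section{Nonparametric test procedure}\label{s2}
\subsection{Definition of the test procedure}

Fix $0<\varepsilon<1/4$. A kernel $\Phi$ is called admissible if
$$1/4\le s\le1/\varepsilon,\qquad v^{-\varepsilon}\le J\le v^{\varepsilon-1/2},\qquad R\|\Phi\|_2^2=(1-\varepsilon)v.$$
The last condition determines $c_\Phi$. For $h\in\HH$, let $\bar h_g$ be the mean of $h(X_{gi})$ in group $g$ and $\bar h$ the overall mean. With $\delta=1/((1+mz)\log n)$, put
$$Q(h)=\frac{\bar m}{1+(m-1)z}\sum_g(\bar h_g-\bar h)^2-\frac1{1-z}\sum_{g,i}\big(h(X_{gi})-\bar h_g\big)^2-(1+\delta)|h|^2.$$
The statistic $N_\Phi$ is the largest dimension of a subspace on which $Q$ is positive definite. The first two terms of $Q$ are a quadratic form in the $n$ values $h(X_{gi})$. If its matrix is multiplied by the matrix $(\Phi(X_{gi}-X_{g'j}))$, then $N_\Phi$ is the number of eigenvalues of the product which exceed $1+\delta$.

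Let $\mathcal K_\varepsilon$ be the set of admissible kernels for which $s$ and $\log J$ are multiples of $1/\log n$. It has $O(\log^3n)$ elements. We define
$$\Delta_\varepsilon^*=\begin{cases}1&\text{if }\max_{\Phi\in\mathcal K_\varepsilon}N_\Phi\ge M,\\0&\text{otherwise.}\end{cases}$$

\subsection{Properties of the test statistic}

The next two propositions hold uniformly over admissible kernels and over $f_1,\dots,f_G\in\mathcal D(R)$. They use neither smoothness nor the division into two samples. The signal is the quadratic form on $\HH$
$$S(h)=\bar m\sum_g\Big(\int h\,(f_g-\bar f)\Big)^2.$$

\begin{proposition}\label{null}
There is $\alpha>0$ such that, with probability $1-O(n^{-\alpha})$, we have $Q(h)\le0$ for all $h$ with $S(h)=0$. On this event $N_\Phi\le\operatorname{rank}\mathcal C$.
\end{proposition}

\begin{proposition}\label{alt}
Suppose that $\operatorname{rank}\mathcal C\le2M$.
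\begin{enumerate}
\item[(i)] With probability tending to one, $Q(h)\le2S(h)$ for all $h\in\HH$.
\item[(ii)] For each $\gamma>0$ there is $c>0$ such that the following holds for large $n$. If $\lambda_k(S)\ge\lambda\ge1+\varepsilon$, then with probability at least $1-\gamma$ the form
\begin{equation}\label{form}
Q(h)-\frac{c\,\|h\|_2^2}{c_\Phi/\lambda+mv}
\end{equation}
is positive definite on a subspace of dimension $k$. In particular $\PP(N_\Phi\ge k)\to1$.
\end{enumerate}
\end{proposition}

\subsection{Minimax performance of the test procedure}

Let
\begin{equation}\label{rstar}
r_n^*=\left(\frac{(4s+1)^{1+\frac1{2s}}\,R\,L^{1/s}}{2\pi(2s+1)\;n(m-1)}\right)^{\frac s{4s+1}}.
\end{equation}

\begin{theorem}[Upper bound]\label{up}
If $L>0$ and $\varepsilon<\frac1{4s+1}<\frac12-\varepsilon$, then
$$\mathcal R_n\big(\Delta_\varepsilon^*,(1+\varepsilon)r_n^*\big)\longrightarrow0,$$
uniformly over compact sets of such pairs $(s,L)$.
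\end{theorem}

Let $\mathcal C_Y$ and $\mathcal C_Z$ be defined as $\mathcal C$, within each sample. The spread of the components inside the samples is
$$d(f)=\min\{\lambda_{M-1}(\mathcal C_Y),\lambda_{M-1}(\mathcal C_Z)\}^{1/2}.$$

\begin{theorem}[Lower bound]\label{low}
Let $s,L>0$, $0<C<1$ and $\mathcal L_C=(1-C^{4+1/s})^{-1/2}$. Then
$$\liminf\mathcal R_n^*(Cr_n^*)\ge\max\Big\{\frac1{2\mathcal L_C},\ 1-\frac12\sqrt{\mathcal L_C-1}\Big\}.$$
This remains true if the alternative is restricted to $d(f)\ge Cr_n^*$.
\end{theorem}

\begin{corollary}\label{cor}
For all $s>1/4$ and $L>0$, $r_n^*$ is the exact threshold, and it is the minimax rate at every level. A single sequence of tests has risk tending to zero at separation $Cr_n^*$ for all $C>1$, $s>1/4$ and $L>0$.
\end{corollary}

\subsection{Discussion about the constants $c_\gamma$ and $C_\gamma$}

In Definition \ref{def} we may take $C_\gamma=1$ for every $\gamma$, and $c_\gamma=(1-4\gamma^2)^{s/(4s+1)}$ for $\gamma<1/2$. In classical $L_2$ testing, by contrast, the separation constant diverges as $\gamma\to0$ \cite{Erm,IS}. Three further points deserve mention.
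\begin{itemize}
\item Compared with the rate for known weights, the loss is a factor of order $G^{s/(4s+1)}$. For groups of bounded size the exponent is halved.
\item Adaptation costs nothing, even in the constant. In Gaussian white noise an iterated logarithm is unavoidable \cite{Spo}.
\item The same threshold governs the number of components of a single mixture. By the proof of Theorem \ref{up}, with probability tending to one the estimator $1+\max_\Phi N_\Phi$ does not exceed this number. It also finds all $M+1$ components of a mixture satisfying our smoothness condition as soon as $\rho(f)\ge(1+\varepsilon)r_n^*$.
\end{itemize}

\section{Application to rough weights and separated components}\label{s3}
\subsection{Rough weights}

Let $U$ be a fixed space of centred vectors of $\R^G$, with $\dim U\le2M$. We say that $U$ has quality $\beta\in(0,1]$ for $f$ if
$$|\Pi_U\theta|^2\ge\beta|\theta|^2\quad\text{for all }\theta\in\mathcal T:=\Big\{\Big(\int h\,(f_g-\bar f)\Big)_{g\le G}:h\in L_2(\R)\Big\}.$$
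Given rough weights $\tilde\omega,\tilde\sigma$, one takes the span of the $2M$ vectors $(\tilde\omega_u,0)$ and $(0,\tilde\sigma_u)$, after centring. The true weights have quality $1$. In general $\beta$ is a squared canonical correlation, so the rough weights need not be consistent or unbiased.

Let $J=(n\beta)^{2/(4s+1)}$ and $\Psi(x)=\sin(Jx)/(\pi x)$. We use a matrix version of the statistic of \cite{AP1}:
$$\widehat\Gamma(a)=\frac1{Gm^2}\sum_{(g,i)\ne(g',j)}a_ga_{g'}\Psi(X_{gi}-X_{g'j}),\qquad a\in U.$$

\begin{proposition}\label{proxy}
Let $m\ge1$, $s>0$, $\gamma>0$ and $n\beta\ge1$. There are constants $t,C$, depending only on $\gamma,M,R,L$, with the following properties. The test which rejects when $\dim U\ge M$ and $\lambda_M(\widehat\Gamma)>t\sqrt J/n$ has first type error at most $\gamma$, whatever $U$ is. Its second type error is at most $\gamma$ at each $f\in\Theta_1\big(C(n\beta)^{-2s/(4s+1)}\big)$ for which $U$ has quality $\beta$.
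\end{proposition}

\subsection{Connection between the spread and the minimax rate}

When the components are far enough apart, Proposition \ref{alt} lets the data supply their own rough weights.

\begin{theorem}\label{phase}
Let $m\ge4$, $s>1/4$ and $0<\gamma<1$. Restrict the alternative to $d(f)\ge d_n$, the weights being unknown. There are constants $c_1,C_1,d_0>0$ such that the minimax rate at level $\gamma$ is
$$r_n=\begin{cases}(nm)^{-\frac s{4s+1}}&\text{if }d_n\le c_1r_n^*,\\[3pt]
\big(n\min\{1,md_n^2\}\big)^{-\frac{2s}{4s+1}}&\text{if }C_1r_n^*\le d_n\le d_0.\end{cases}$$
\end{theorem}

At $d_n=C_1r_n^*$ the second rate is of order
\begin{equation}\label{jump}
r_n^*\,\max\big\{G^{-s/(4s+1)},\ (nm)^{-s/(4s+1)^2}\big\}.
\end{equation}
A bounded change in the spread therefore improves the rate by a power of $n$. Up to constants, the rate of \cite{AP1} remains attainable without any knowledge of the weights exactly when $d_n\gtrsim\max\{r_n^*,m^{-1/2}\}$.

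\section{Open questions}\label{s4}

We have not determined the limiting risk below the threshold, nor the constant at which the rate of Theorem \ref{phase} jumps. The test of Theorem \ref{phase} uses $s$ and $d_n$. The case $s\le1/4$, unequal group sizes and unknown $R$ are not covered. Finally, for $M\ge3$, densities can lie in an affine space of dimension $M-1$ without being mixtures of $M$ densities. Such configurations belong to neither of our hypotheses, and detecting them is a different problem.

\section{Proofs of main results}\label{s5}

Except in Proposition \ref{proxy}, $n$ is large. The symbols $\lesssim$, $\asymp$, $O_P$, $o_P$ are uniform over densities and admissible kernels. The lemmas are proved in the Appendix.

Let $\mu_g=\Phi*f_g$, with average $\bar\mu$, and let $\xi_{gi}=\Phi(\cdot-X_{gi})-\mu_g\in\HH$. Let $E_g:\R^m\to\HH$ have columns $\xi_{g1},\dots,\xi_{gm}$. Define $\Sigma$ by $\langle h,\Sigma h\rangle=R\|h\|_2^2$, so that $\|\Sigma\|\le\kappa:=Rc_\Phi$. The $\xi_{gi}$ are centred, and
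\begin{equation}\label{facts}
\E\,\xi_{gi}\otimes\xi_{gi}\preceq\Sigma,\qquad\langle\xi_{gi},\Sigma\xi_{gi}\rangle\le(1-\varepsilon/2)v,\qquad\big||\xi_{gi}|^2-z\big|\le3\sqrt v.
\end{equation}
The first bound holds because $f_g\le R$. By (\ref{ker}), $c_\Phi\asymp\sqrt{v/J}$ and $z\asymp\sqrt{vJ}$. So $\|\mu_g\|_2\le c_\Phi\sqrt R=o(\sqrt v)$, which gives the second. The third follows from $|\xi_{gi}|^2=z-2\mu_g(X_{gi})+\int\mu_gf_g$ and $\|\mu_g\|_\infty\le\sqrt R\|\Phi\|_2\le\sqrt v$.

By admissibility and $m\le G^A$, we can fix $\alpha\in(0,1)$ such that
$$\varsigma:=G^{-1/4}+\sqrt v/z+z/v^{1/4}\lesssim n^{-20\alpha}.$$
We shall often use
$$m\sqrt v\asymp G^{-1/2},\qquad\sqrt m\,z\lesssim\varsigma,\qquad\kappa\asymp v/z\le\varsigma\sqrt v,\qquad n\kappa\asymp1/(mz).$$

On $\R^m$ let $H=\one\one^T-I$ and $T=(H^{-1}+zI)^{-1}$. The eigenvalues of $T$ are $(m-1)/(1+(m-1)z)$ on $\one$ and $-1/(1-z)$ on $\one^\perp$. For $\theta\in\R^G$ put
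$$\mathcal A(h,\theta)=\sum_g(E_g^*h+\theta_g\one)^TT(E_g^*h+\theta_g\one).$$
With $\theta(h,c)=(\langle h,\mu_g-\bar\mu\rangle+c)_{g\le G}$ we have
\begin{equation}\label{Qmin}
Q(h)=\min_{c\in\R}\mathcal A(h,\theta(h,c))-(1+\delta)|h|^2,\qquad\bar m|\theta(h,c)|^2=S(h)+c^2/v.
\end{equation}
We reveal the groups one at a time. For $u\in\HH$ and $\theta\in\R^G$, set $P_0=I$, $h_0=u$ and
\begin{equation}\label{rec}
\begin{aligned}
P_t&=P_{t-1}+P_{t-1}E_tHE_t^*P_{t-1},&\qquad y_t&=E_t^*h_{t-1}+\theta_t\one,\\
h_t&=h_{t-1}+P_{t-1}E_tHy_t,&\Lambda&=\textstyle\sum_{t\le G}y_t^THy_t.
\end{aligned}
\end{equation}
Since $H$ has zero diagonal, $P_t$ and $h_t$ are martingales. Moreover $h_G=h_G(u,\theta)$ is linear and $\Lambda=\Lambda(u,\theta)$ is quadratic in $(u,\theta)$. The recursion completes the square in $\mathcal A$: by Lemma \ref{square}, with probability $1-O(n^{-\alpha})$ we have $P_G\succ0$ and, for all $h,u,\theta$,
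\begin{equation}\label{key}
\Big|\mathcal A(h,\theta)-|h-u|^2-\Lambda+\big\langle h-h_G,P_G^{-1}(h-h_G)\big\rangle\Big|\le\delta|h|^2+n^{-\alpha}\bar m|\theta|^2.
\end{equation}

\subsection{Proofs of Propositions and Corollaries}

\pf{Proposition \ref{null}}
If $S(h)=0$, then $\theta(h,0)=0$. For $u=0$ and $\theta=0$ we have $h_G=0$ and $\Lambda=0$. So (\ref{Qmin}) and (\ref{key}) give $Q(h)\le-\langle h,P_G^{-1}h\rangle\le0$. The space $\{S=0\}$ has codimension at most $\operatorname{rank}\mathcal C$. \eop

\pf{Proposition \ref{alt}}
We use Lemma \ref{filter} with $V=\operatorname{span}(\mu_g-\bar\mu)$ and $V'=\theta(V,\R)$.

(i) Take $u=0$ and $\theta=\theta(h,0)$ in (\ref{key}). Uniformly in $h$,
$$Q(h)\le\Lambda(0,\theta)+n^{-\alpha}S(h)=(1+o_P(1))S(h).$$

(ii) Let $V_k\subset V$ have dimension $k$, with $S(w)\ge\lambda|w|^2$ on $V_k$. For $(w,c')\in V_k\times\R$ put $\theta=\theta(w,c')$ and $\mathsf s=\bar m|\theta|^2\ge\lambda|w|^2$. By Lemma \ref{filter}(b), for all $u\in V$,
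$$|\Pi_Vh_G(u,\theta)-u|^2=O_P(\kappa^2/v)|u|^2+O_P(\kappa m)\,\mathsf s,$$
and both coefficients are $o_P(1)$. With probability tending to one, the equation $\Pi_Vh_G(u,\theta)=w$ therefore has a unique solution $u\in V$. It is linear in $(w,c')$, and $|u|^2\le4|w|^2+O_P(\kappa m)\mathsf s$.

Let $h=h_G(u,\theta)$. Since $\Pi_Vh=w$, we have $\theta(h,c')=\theta$. Lemma \ref{filter} and $\kappa^2\le v$ give
$$\|h\|_2^2=O_P(c_\Phi/\lambda+mv)\,\mathsf s,\qquad|h|^2=O_P(1+mz)\,\mathsf s,\qquad\Lambda=(1+o_P(1))\,\mathsf s.$$
Also $|h-u|^2-|h|^2=|u|^2-2\langle w,u\rangle\ge-|w|^2$. Hence, by (\ref{key}),
$$\mathcal A(h,\theta(h,c'))-(1+\delta)|h|^2\ge\Lambda-|w|^2-2\delta|h|^2-n^{-\alpha}\mathsf s\ge\big(1-1/\lambda-o_P(1)\big)\,\mathsf s.$$
For small $c$, with probability at least $1-\gamma$, the left-hand side exceeds $c\|h\|_2^2/(c_\Phi/\lambda+mv)$ for all $(w,c')\ne0$. The pairs $(h,c')$ so obtained form a space of dimension $k+1$. Requiring $c'$ to be the minimiser in (\ref{Qmin}), which is a linear function of $h$, leaves a space of functions $h$ of dimension at least $k$. On it (\ref{form}) is positive definite. \eop

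\pf{Corollary \ref{cor}}
The first assertion follows from Theorems \ref{up} and \ref{low}. The convergence in Theorem \ref{up} is uniform on compact sets, and these exhaust $(1/4,\infty)\times(0,\infty)$ as $\varepsilon\to0$. So $\Delta^*_{\varepsilon_n}$ has the stated property if $\varepsilon_n\to0$ slowly enough. \eop

\pf{Proposition \ref{proxy}}
Convolution with $\Psi$ is an orthogonal projection $\Pi$ of $L_2(\R)$. Let $Fa=G^{-1/2}\sum_ga_g(f_g-\bar f)$ and $\Gamma(a)=\|\Pi Fa\|_2^2$. Write $\Psi(\cdot-X_{gi})=\Pi f_g+e_{gi}$. The $e_{gi}$ are centred, their covariance is at most $RI$, and $\E\|e_{gi}\|_2^2\le J/\pi$. Put $c_g=a_g/(m\sqrt G)$, so that $\sum_{g,i}c_g^2=|a|^2/n$. With inner products in $L_2(\R)$,
\begin{align*}
\widehat\Gamma(a)-\Gamma(a)={}&2\Big(\Pi Fa,\sum_{g,i}c_ge_{gi}\Big)+\sum_{(g,i)\ne(g',j)}c_gc_{g'}(e_{gi},e_{g'j})\\
&-\sum_{g,i}c_g^2\big(\|\Pi f_g\|_2^2+2(\Pi f_g,e_{gi})\big).
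\end{align*}
For $|a|=1$ the second term has second moment at most $2RJ/(\pi n^2)$, and the third has absolute mean at most $3R/n$. The first is bounded in absolute value by $\Gamma(a)/2+2\|\Pi_W\sum c_ge_{gi}\|_2^2$, where $W=\Pi FU$, and this squared norm has mean at most $2MR/n$. As $\dim U\le2M$ and $J\ge1$, polarisation and Markov's inequality give $t$ such that, with probability at least $1-\gamma$,
$$|\widehat\Gamma(a)-\Gamma(a)|\le\Gamma(a)/2+t|a|^2\sqrt J/n\qquad\text{for all }a\in U.$$
Under $\mathcal H_0$ the rank of $\Gamma$ is at most $M-1$, so the test accepts on this event.

If $U$ has quality $\beta$, the nonzero eigenvalues of $\Gamma$ on $U$ are those of $\Pi F\Pi_UF^*\Pi\succeq\beta\,\Pi FF^*\Pi$. Lemma \ref{bias} gives $\lambda_M(\Gamma)\ge\beta(\rho^2-L^2J^{-2s})\ge(C^2-L^2)\sqrt J/n$. The test rejects if $C^2>L^2+4t$. \eop

\subsection{Proofs of Theorems}

\pf{Theorem \ref{up}}
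Under $\mathcal H_0$ we have $\operatorname{rank}\mathcal C\le M-1$. By Proposition \ref{null} the first type error is $O(n^{-\alpha}\log^3n)$.

Under $\mathcal H_1$, let $J_0=((4s+1)L^2/r_n^{*2})^{1/(2s)}\asymp v^{-1/(4s+1)}$. Formula (\ref{rstar}) says that $2\pi(2s+1)r_n^{*4}=(4s+1)RvJ_0$. Round $s$ and $\log J_0$ upwards to obtain $\Phi\in\mathcal K_\varepsilon$. Then $\widehat\Phi(\nu)\ge c_\Phi(1-|\nu/J_0|^{2s})$ and, by (\ref{ker}),
$$c_\Phi^2\sim(1-\varepsilon)\frac{\pi(2s+1)(4s+1)\,v}{8s^2RJ_0}.$$
Lemma \ref{bias} yields
$$\lambda_M(S)\ge\frac{c_\Phi}v\big(\rho^2-L^2J_0^{-2s}\big)\ge\frac{c_\Phi}v(1+\varepsilon)^2\frac{4s}{4s+1}r_n^{*2}\longrightarrow\sqrt{1-\varepsilon}\,(1+\varepsilon)^2.$$
The limit exceeds $1+\varepsilon$, so $\PP(N_\Phi\ge M)\to1$ by Proposition \ref{alt}. All bounds are uniform in $f$ and locally uniform in $(s,L)$. \eop

\pf{Theorem \ref{low}}
Fix a small $\eta>0$. Take $p_0$, $\mathcal I$ and the random function $\varphi$ from Lemma \ref{prior}, with $r=Cr_n^*/(1-2\eta)$. Let $\psi_1,\dots,\psi_M$ be smooth orthonormal functions with zero integral, supported in $\operatorname{supp}p_0\setminus\mathcal I$. Put $b_u=p_0+a\psi_u$. For a small constant $a>0$, all the functions $b_u$ and $b_u\pm\varphi$ belong to $\mathcal D(R)$, and they differ by at most $2L$ in $\|\cdot\|_{(s)}$.

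In each sample, give each of the labels $3,\dots,M$ to $\lfloor\eta G/(2M)\rfloor$ groups. The other groups get label $1$ in $Y$ and label $2$ in $Z$. Let $k(g)$ be the label of group $g$. The choice $f_g=b_{k(g)}$ belongs to $\Theta_0$, and we call its law $\PP_0$. The prior on the alternative is
$$f_g=b_{k(g)}+u_g\varphi,$$
where the $u_g$ are independent Rademacher variables for labels $1$ and $2$, and zero otherwise. The $M$ components are $b_1\pm\varphi,b_3,\dots,b_M$ for $Y$, and $b_2\pm\varphi,b_3,\dots,b_M$ for $Z$. Let $\PP_\pi$ be the resulting law of the data.

The empirical variance of $(u_g)$ is at least $1-\eta-o_P(1)$. Its empirical correlation with functions of the label is uniformly $o_P(1)$. Hence
$$\mathcal C\succeq(1-o_P(1))\big(\mathcal C^0+(1-\eta)\,\varphi\otimes\varphi\big),$$
where $\mathcal C^0$ is the operator under $\PP_0$. It annihilates $\varphi$ and has $M-1$ eigenvalues bounded away from zero. The same holds within each sample, with $M-2$ eigenvalues. So $\rho(f)$ and $d(f)$ are at least $(1-2\eta)r=Cr_n^*$ with prior probability tending to one.

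Let $\mathsf t=\int\varphi\varphi'/p_0$, where $\varphi'$ is an independent copy of $\varphi$. Since $\binom m{2k}\le(\bar m/2)^k/k!$, Lemma \ref{prior} gives
$$\int\frac{d\PP_\pi^2}{d\PP_0}\le\E\Big(\frac{(1+\mathsf t)^m+(1-\mathsf t)^m}2\Big)^G\le\E\,e^{\mathsf t^2/(2v)}\le\frac{1+o(1)}{\sqrt{1-v_r/v}}.$$
As $n\to\infty$ and then $\eta\to0$, the ratio $v_r/v$ tends to $C^{4+1/s}$. Every test has risk at least $\int\min(d\PP_0,d\PP_\pi)-o(1)$. If the second moment above is at most $\mathcal L$, this integral is at least $\max\{1/(2\mathcal L),1-\sqrt{\mathcal L-1}/2\}$, by the Bretagnolle--Huber and Cauchy--Schwarz inequalities \cite[Section 2.4]{Tsy}. \eop

\pf{Theorem \ref{phase}}
The first case follows from Theorem \ref{up}, and from Theorem \ref{low} with $C=c_1$ small. In the second case put $\beta_n=\min\{1,md_n^2\}$. We have $r_n=o(r_n^*)$ by (\ref{jump}). Also $G\beta_n\to\infty$, since $nr_n^{*2}\gtrsim n/\sqrt{nm}=\sqrt G$. Constants may now depend on $\gamma$.

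\smallskip\noindent{\it Upper bound.} In each group take three disjoint parts of sizes $\lfloor m/2\rfloor$, $\lfloor m/4\rfloor$ and $\lfloor m/4\rfloor$.

Apply Section \ref{s2}, with $\varepsilon$ small, to the first parts of the groups of $Y$. Let $v_1\asymp v$ be the corresponding value of $v$, and take $J=v_1^{-1/(4s+1)}$. Then $J^{-2s}\asymp v_1/c_\Phi\asymp r_n^{*2}$. If $C_1$ is large, Lemma \ref{bias} gives under the alternative
$$\lambda_{M-1}(S)\ge\lambda:=c_\Phi d_n^2/(2v_1)\ge2.$$
The form (\ref{form}), with the constant associated with $\gamma/10$, is observable. Let $\widehat V$ be the span of its $M-1$ leading eigenvectors if their eigenvalues are positive, and $\{0\}$ otherwise.

Let $\theta(h)$ be the centred version of $(\int hf_g)_{g\le G/2}$. These vectors lie in the space $\mathcal T_Y$, defined as $\mathcal T$ within $Y$, and $\dim\mathcal T_Y\le M-1$. Note that $c_\Phi/\lambda+mv_1\lesssim mv_1/\beta_n$. With probability at least $1-\gamma/10-o(1)$, the two parts of Proposition \ref{alt} give $\dim\widehat V=M-1$ and
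\begin{equation}\label{snr}
G\|h\|_2^2/m\lesssim|\theta(h)|^2/\beta_n\qquad(h\in\widehat V).
\end{equation}
In particular $\theta$ maps $\widehat V$ onto $\mathcal T_Y$.

Let $\widehat\theta(h)$ be the centred vector of the group means of $h$ over the second parts, and put $U_Y=\widehat\theta(\widehat V)$. Given the first parts, $\widehat\theta(h)-\theta(h)$ is centred with covariance $\lesssim(\|h\|_2^2/m)I$. By (\ref{snr}), uniformly on $\widehat V$,
$$|\widehat\theta(h)|^2=O_P(1/\beta_n)|\theta(h)|^2,\qquad|\Pi_{\mathcal T_Y}\widehat\theta(h)-\theta(h)|^2=O_P\big(1/(G\beta_n)\big)|\theta(h)|^2.$$
Consequently, with probability at least $1-\gamma/4$,
$$|\Pi_{U_Y}\theta(h)|^2\ge\big(\widehat\theta(h)^T\theta(h)\big)^2/|\widehat\theta(h)|^2\ge c_2\beta_n|\theta(h)|^2\qquad(h\in\widehat V),$$
for a constant $c_2\in(0,1]$.

Construct $U_Z$ in the same way and put $U=U_Y\oplus U_Z\oplus\R(\one,-\one)$. The space $\mathcal T$ is contained in the orthogonal sum $\mathcal T_Y\oplus\mathcal T_Z\oplus\R(\one,-\one)$. So $U$ has quality $c_2\beta_n$ with probability at least $1-\gamma/2$. Conditionally on $U$, apply Proposition \ref{proxy} to the third parts with errors $\gamma/4$. The risk at separation $Cr_n$ is at most $\gamma$ for large $C$.

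\smallskip\noindent{\it Lower bound.} Take $b_u$ and $\varphi$ as in the previous proof, now with $\eta=1/8$, $a=2\sqrt M\,d_n$ and $r=C'r_n$. This is allowed if $d_0$ is small. Draw the labels $k(g)$ independently and uniformly. Under the null prior $f_g=b_{k(g)}$. Under the alternative prior, replace $b_u$ by $b_u+e_u\varphi$ in the sample $Z$, where $e=(1,-1,0,\dots,0)$.

Projecting on the span of the $\psi_u$ shows that $d(f)^2\ge(1-o_P(1))a^2/M$, which exceeds $d_n^2$ with probability tending to one. The coordinates of $f_g-p_0$ on the orthogonal system $(a\psi_1,\dots,a\psi_M,\varphi)$ have an empirical covariance converging to a fixed matrix of rank $M$. Thus $\rho(f)\gtrsim\min\{a,r\}=r$ with probability tending to one.

Put $\pi_j=M^{-1}\sum_ub_u^{\otimes j}$. A group of $Z$ has density $\pi_m$ under the null prior. Given $\varphi$, its density under the alternative prior is
$$\pi_\varphi=\sum_{B\subset\{1,\dots,m\}}\varphi^{\otimes B}\otimes\frac1M\sum_ue_u^{|B|}\,b_u^{\otimes B^c}.$$
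All $b_u$ equal the same constant on the support of $\varphi$, and $\int\varphi=0$. Terms with different sets $B$ are therefore orthogonal in $L_2(1/\pi_m)$, and
$$\int\frac{\pi_\varphi\pi_{\varphi'}}{\pi_m}=\sum_{k=0}^m\binom mk\ell_k\mathsf t^k,\qquad\ell_k=\int\frac{\big(M^{-1}\sum_ue_u^k\,b_u^{\otimes(m-k)}\big)^2}{\pi_{m-k}}\in[0,1].$$
Here $\ell_0=1$. Subadditivity of the squared Hellinger distance gives $\ell_1\le m\int(\sqrt{b_1}-\sqrt{b_2})^2\lesssim ma^2$, so $\ell_1\lesssim\beta_n$.

The sum is at most $1+m\ell_1\mathsf t+m^2\mathsf t^2$ if $m|\mathsf t|\le1$, and it is always at most $e^{m|\mathsf t|}$. In both cases it is bounded by $\exp(m\ell_1\mathsf t+2m^2\mathsf t^2)$. By the Cauchy--Schwarz inequality and Lemma \ref{prior}, the second moment of the full likelihood ratio is at most
$$\E\,e^{n\ell_1\mathsf t/2+nm\mathsf t^2}\le(1+o(1))\,e^{n^2\ell_1^2v_r/4}\,(1-4nmv_r)^{-1/4}.$$
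Now $v_r\asymp r^{4+1/s}=C'^{\,4+1/s}(n\beta_n)^{-2}$, and $nmv_r\to0$ because $r=o(r_n^*)$. The bound is as close to $1$ as we wish for small $C'$, and the risk then exceeds $\gamma$. \eop

\section{Appendix}

In this section $p$ is a fixed even integer with $p\ge10/\alpha$, and $\|\cdot\|_{L^q}$ is the $q$-th moment norm. We write $\E_{t-1}$ for expectation given the first $t-1$ groups and any auxiliary variables $\xi,\xi'$.

\begin{lemma}\label{mom}
Let $q\ge2$. For bounded random vectors in Hilbert spaces the following hold, with constants depending only on $q$ or $p$.
\begin{enumerate}
\item[(a)] For martingale differences $d_t$,
$$\Big\|\max_t\Big|\sum_{j\le t}d_j\Big|\Big\|_{L^q}\lesssim\Big\|\Big(\sum_t\E_{t-1}|d_t|^2\Big)^{\frac12}\Big\|_{L^q}+\big\|\max_t|d_t|\big\|_{L^q}\lesssim\Big(\sum_t\|d_t\|_{L^q}^2\Big)^{\frac12}.$$
\item[(b)] If $(a_i,b_i)_{i\le m}$ are centred and i.i.d., then $\|\sum_{i\ne j}a_i\otimes b_j\|_{L^p}\lesssim[a][b]$ for the Hilbert--Schmidt norm, where $[a]=\sqrt m\|a_1\|_{L^2}+m^{1/p}\|a_1\|_{L^p}$. The second moment of this sum is at most $2\bar m\,\E|a_1|^2\,\E|b_1|^2$.
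\item[(c)] For independent $x_k$, the operator norm of $\sum_kx_k\otimes x_k$ has $L^p$ norm
$$\lesssim\Big(\tr\Big(\sum_k\E\,x_k\otimes x_k\Big)^p\Big)^{1/p}+\Big(\sum_k\E|x_k|^{2p}\Big)^{1/p}.$$
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{mom}}
Part (a) is the Burkholder--Rosenthal inequality \cite[Theorem 4.1]{Pin}, followed by Minkowski's inequality. In (b), the sum is four times the average of $(\sum_{i\in B}a_i)\otimes(\sum_{j\notin B}b_j)$ over all subsets $B$. The two factors are independent and (a) applies to each. The second moment is obtained by expansion. Part (c) follows from the dimension-free matrix Rosenthal inequality \cite[Corollary 7.4]{Mac} by finite-dimensional approximation. \eop

Let $\xi$ and $\xi'$ be copies of $\xi_{g1}$ and $\xi_{g'1}$, independent of each other and of the data. The notation $L^p(\xi)$ means that only $\xi$ is integrated. Put $\varepsilon_0=\varepsilon/2$, $a_t=v/(1+\varepsilon_0-t/G)$ and
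$$A_t=\max_g\|\Sigma^{\frac12}P_t\xi\|_{L^p(\xi)},\quad B_t=\max_{g,g'}\|\langle\xi,P_t\xi'\rangle\|_{L^p(\xi,\xi')},\quad O_t=\Sigma^{\frac12}(P_t-I)\Sigma^{\frac12}.$$
Let $\tau$ be the first time at which one of the conditions
\begin{equation}\label{stop}
A_t^2\le a_t,\qquad B_t\le3z,\qquad\tr O_t^4\le n^{-4\alpha}v^2
\end{equation}
fails, with $\tau=\infty$ if none does. They hold at $t=0$ by (\ref{facts}).

\begin{lemma}\label{ric}
We have $\PP(\tau\le G)\lesssim n^{-\alpha}$. Moreover $\|\langle\xi,(P_{t\wedge\tau}-I)\xi'\rangle\|_{L^{p/2}}\lesssim\sqrt v$ for all $t$, and this also holds with $\xi'=\xi$.
\end{lemma}

\pf{Lemma \ref{ric}}
Stop all processes at $\tau$. When bounding the increment at time $t$ we may then assume (\ref{stop}) at time $t-1$. It suffices to show that each condition holds at time $G\wedge\tau$ with the stated probability. Put
$$x_t=\Sigma^{1/2}P_t\xi,\qquad b_i=\Sigma^{1/2}P_{t-1}\xi_{ti},\qquad w_i=\langle\xi_{ti},P_{t-1}\xi\rangle,\qquad\Gamma=\E_{t-1}b_1\otimes b_1.$$
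By (\ref{facts}) and (\ref{stop}),
$$\E_{t-1}w_1^2\le|x_{t-1}|^2,\qquad\tr\Gamma\le a_{t-1}\lesssim v,\qquad\Gamma\preceq(\Sigma+O_{t-1})^2\preceq4n^{-2\alpha}vI.$$
The brackets of Lemma \ref{mom}(b), computed under $\E_{t-1}$, satisfy
\begin{equation}\label{br}
[b]\lesssim\sqrt{mv}\asymp G^{-1/4}v^{1/4},\qquad\|[w]\|_{L^p(\xi)}\lesssim\sqrt{mv}+m^{1/p}z\lesssim n^{1/p}\varsigma v^{1/4}.
\end{equation}

\noindent{\it First condition.} The increment of $x_t$ is $d_t=\sum_{i\ne j}b_iw_j$. By (\ref{br}),
$$\|d_t\|_{L^p}\lesssim d_*:=n^{1/p}\varsigma G^{-1/4}\sqrt v.$$
Expanding the square gives
$$\E_{t-1}|d_t|^2=\bar m\big(\tr\Gamma\;\E_{t-1}w_1^2+|\E_{t-1}w_1b_1|^2\big)\le\bar m(a_{t-1}+4n^{-2\alpha}v)|x_{t-1}|^2.$$
Let $\mathcal M$ be the largest absolute value of the martingale with increments $2\langle x_{t-1},d_t\rangle+|d_t|^2-\E_{t-1}|d_t|^2$. The definition of $a_t$ gives $1+\bar ma_{t-1}\le a_t/a_{t-1}$. So the discrete Gronwall inequality yields, pathwise and for all $t$,
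\begin{equation}\label{gron}
|x_t|^2\le\big((1-\varepsilon_0)v+\mathcal M\big)\frac{a_t}{a_0}\exp(4n^{-2\alpha}).
\end{equation}
Put $x_*=\|\max_t|x_t|\|_{L^p}$, which is finite since all variables are bounded. We have $\E_{t-1}\langle x_{t-1},d_t\rangle^2\le2\bar m\|\Gamma\|\,|x_{t-1}|^4$. Apply the first bound of Lemma \ref{mom}(a) to the terms $\langle x_{t-1},d_t\rangle$, and the second bound to the remaining terms. This gives
$$\|\mathcal M\|_{L^{p/2}}\lesssim n^{-\alpha}x_*^2+x_*G^{1/p}d_*+\sqrt G\,d_*^2\lesssim n^{-\alpha}(x_*^2+v).$$
By (\ref{gron}), $x_*^2\lesssim v+\|\mathcal M\|_{L^{p/2}}$. Hence $\|\mathcal M\|_{L^{p/2}}\lesssim n^{-\alpha}v$. By Markov's inequality, with probability $1-O(Gn^{-\alpha p/2})$ we have $\|\mathcal M\|_{L^{p/2}(\xi)}\le\varepsilon_0^2v/4$ for every $g$. Then (\ref{gron}) gives, for all $t$,
$$A_t^2\le(1+\varepsilon_0)(1-\varepsilon_0+\varepsilon_0^2/4)\exp(4n^{-2\alpha})\,a_t\le a_t.$$

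\noindent{\it Second condition.} Define $x_t'$ and $w_i'$ from $\xi'$. The martingale $\langle\xi,(P_t-I)\xi'\rangle$ has increments $\sum_{i\ne j}w_iw_j'$, of conditional variance at most $2\bar m|x_{t-1}|^2|x_{t-1}'|^2$. By Lemma \ref{mom}, (\ref{stop}) and (\ref{br}), its $L^p$ norm is
$$\lesssim(G\bar mv^2)^{1/2}+G^{1/p}n^{2/p}\varsigma^2\sqrt v\lesssim\sqrt v.$$
When $\xi'=\xi$ the same computation holds in $L^{p/2}$. This proves the last assertion of the lemma. Since $|\langle\xi,\xi'\rangle|\le2z$, Markov's inequality gives $\PP(B_{G\wedge\tau}>3z)\lesssim G^2\varsigma^p$.

\smallskip\noindent{\it Third condition.} Write $O=O_{t-1}$. Its increment $\Xi=\sum_{i\ne j}b_i\otimes b_j$ is centred, with
$$\E_{t-1}\Xi^2=\bar m(\Gamma\tr\Gamma+\Gamma^2)\preceq2\bar ma_{t-1}\Gamma,\qquad\E_{t-1}\tr\Xi^4\lesssim[b]^8\lesssim v^2/G^2.$$
Expansion and the Cauchy--Schwarz inequality for traces give
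$$\E_{t-1}\tr(O+\Xi)^4\le\tr O^4+8\tr(O^2\,\E_{t-1}\Xi^2)+3\,\E_{t-1}\tr\Xi^4.$$
From $\Gamma\preceq2\kappa^2I+2O^2$ we get $\tr\Gamma^2\le2\kappa^2\tr\Gamma+2(\tr\Gamma^2\,\tr O^4)^{1/2}$. Hence $\tr\Gamma^2\lesssim\kappa^2v+\tr O^4$, and $\tr(O^2\Gamma)$ obeys the same bound. The conditional mean increase of $\tr O^4$ is therefore $\lesssim(\tr O^4+\kappa^2v+v^2/G)/G$. It follows that $\E\tr O_{G\wedge\tau}^4\lesssim\varsigma^2v^2$, and Markov's inequality concludes. \eop

\begin{lemma}\label{square}
With probability $1-O(n^{-\alpha})$, $P_G\succ0$ and (\ref{key}) holds for all $h,u,\theta$.
\end{lemma}

\pf{Lemma \ref{square}}
Let $D$ have eigenvalues $m-1$ on $\one$ and $1$ on $\one^\perp$. For a symmetric $m\times m$ matrix $N$ put $\|N\|_D=\|D^{1/2}ND^{1/2}\|_{HS}$. Define
$$\eta_t'=\|E_t^*(P_{(t-1)\wedge\tau}-I)E_t\|_D,\qquad\eta_t''=\|E_t^*E_t-zI\|_D,\qquad\eta_t=\eta_t'+\eta_t''.$$

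\noindent{\it Step 1: size of $\eta_t$.} Since $I\preceq D\preceq I+\one\one^T$,
$$\|N\|^2\le\|N\|_D^2\le\|N\|_{HS}^2+2|N\one|^2+(\one^TN\one)^2.$$
Consider the two matrices $N$ defining $\eta_t'$ and $\eta_t''$, and take norms in $L^{p/2}$. Their diagonal entries are $O(\sqrt v)$. The off-diagonal entries of row $i$ are independent and centred given $\xi_{ti}$ and the past. For the first matrix they are $O(\sqrt v)$, by Lemma \ref{ric}. For the second they are bounded by $2z$ and have conditional variance at most $v$.

By Lemma \ref{mom}(a), the partial sums and the Euclidean norm of a row are thus $O(\sqrt{mv})$ for the first matrix and $O(\sqrt{mv}+z)$ for the second. The sums $\sum_{j<i}N_{ij}$ are martingale differences in $i$. So each of $\|N\|_{HS}$, $|N\one|$ and $\one^TN\one$ costs one more factor $\sqrt m$. By Markov's inequality, with probability $1-O(1/n)$,
\begin{equation}\label{eta}
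\max_t\eta_t'\le n^\alpha G^{-1/2},\qquad\max_t\eta_t''\le n^\alpha(G^{-1/2}+\sqrt m\,z).
\end{equation}
We work on this event and on $\{\tau=\infty\}$. In particular $\max_t\eta_t\le n^{-2\alpha}$.

\smallskip\noindent{\it Step 2: an exact identity.} Put $N_t=E_t^*P_{t-1}E_t-zI$, so that $\|N_t\|_D\le\eta_t$, and
$$T_t=(T^{-1}+N_t)^{-1}=(H^{-1}+E_t^*P_{t-1}E_t)^{-1}.$$
The inverse exists because $\|D^{-1/2}TD^{-1/2}\|\le2$. Since $H\succeq-I$ and $\|E_t^*P_{t-1}E_t\|\le z+\eta_t<1$, induction in (\ref{rec}) gives $P_t\succ0$. Woodbury's formula gives $P_t^{-1}=P_{t-1}^{-1}-E_tT_tE_t^*$.

The function $k\mapsto(E_t^*k+y_t)^TT_t(E_t^*k+y_t)-\langle k,P_{t-1}^{-1}k\rangle$ has quadratic part $-P_t^{-1}$. At $k=P_{t-1}E_tHy_t$ we have $E_t^*k+y_t=T_t^{-1}Hy_t$. So the function is stationary there, with value $y_t^THy_t$. Taking $k=h-h_{t-1}$ and summing over $t$, as in recursive least squares, we obtain
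$$\sum_t(E_t^*h+\theta_t\one)^TT_t(E_t^*h+\theta_t\one)-|h-u|^2=\Lambda-\big\langle h-h_G,P_G^{-1}(h-h_G)\big\rangle.$$

\noindent{\it Step 3: replacing $T_t$ by $T$.} Let $W=TD^{-1}T$. From $T-T_t=TN_t(I+TN_t)^{-1}T$ we get $|y^T(T-T_t)y|\le2\eta_t\,y^TWy$. Moreover
$$\one^TW\one\le\bar m,\qquad W\preceq4mI,\qquad W\preceq4I+\frac{\one\one^T}{(1+(m-1)z)^2}.$$
The left-hand side of (\ref{key}) is therefore at most $4\|\Upsilon\|\,|h|^2+4n^{-2\alpha}\bar m|\theta|^2$, where $\Upsilon=\sum_t\eta_tE_tWE_t^*$. It remains to prove that
\begin{equation}\label{ups}
(1+mz)\|\Upsilon\|\lesssim n^{-\alpha}\quad\text{with probability }1-O(n^{-\alpha}).
\end{equation}

Apply Lemma \ref{mom}(c) to the vectors $\xi_{ti}$ and to the vectors $E_t\one$. In both cases the mean operator has norm at most $n\kappa\asymp1/(mz)$ and trace at most $2nz$. Also $|\xi_{ti}|^2\le2z\le2/(mz)$ and $\|E_t\one\|_{L^{2p}}^2\lesssim mz$. By the last bound on $W$, $\|\sum_tE_tWE_t^*\|$ has $L^p$ norm $\lesssim n^{1/p}/(mz)$. So it is at most $n^\alpha/(mz)$ with probability $1-O(1/n)$. Now
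$$G^{-1/2}\Big(1+\frac1{mz}\Big)\lesssim\varsigma,\qquad\sqrt m\,z\Big(1+\frac1{mz}\Big)\lesssim\varsigma+m^{-1/2}.$$
With (\ref{eta}), this proves (\ref{ups}) for the contribution of the $\eta_t'$. It also proves it for the $\eta_t''$ when $m\ge n^{6\alpha}$.

If $m<n^{6\alpha}$, then $mz\le1$. The contribution of the $\eta_t''$ is dominated by the sum of independent operators $\Upsilon''=4m\sum_t\eta_t''E_tE_t^*$. By (\ref{facts}), $\E(\eta_t''^{\,2}\mid\xi_{ti})\le9m^4v$ for each $i$. Therefore
$$\|\E\Upsilon''\|\lesssim m^3\sqrt v\,n\kappa\lesssim m^2\varsigma,\qquad\E\|\Upsilon''-\E\Upsilon''\|_{HS}^2\lesssim Gm^6v(mz)^2\lesssim m^6\varsigma^2.$$
Thus $\E\|\Upsilon''\|\lesssim m^3\varsigma\lesssim n^{-2\alpha}$, and Markov's inequality gives (\ref{ups}). \eop

\begin{lemma}\label{filter}
Let $V\subset\HH$ and $V'\subset\R^G$ be deterministic spaces of bounded dimension. Put $\mathsf s=\bar m|\theta|^2$ and $\varpi=\kappa|u|^2+mv\,\mathsf s$. Uniformly in $(u,\theta)\in V\times V'$,
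$$\begin{array}{ll}
(a)\ \ \langle h_G,\Sigma h_G\rangle=O_P(\varpi),&\quad(b)\ \ |\Pi_V(h_G-u)|^2=O_P(\kappa\varpi/v),\\[3pt]
(c)\ \ |h_G-u|^2=O_P(z\varpi/v),&\quad(d)\ \ \Lambda=\mathsf s+o_P(|u|^2+\mathsf s).
\end{array}$$
\end{lemma}

\pf{Lemma \ref{filter}}
All these quantities are quadratic in $(u,\theta)$. By polarisation on orthonormal bases for $\varpi$ and for $|u|^2+\mathsf s$, it suffices to treat one pair. By Lemma \ref{ric} we may stop at $\tau$. The increment of $h_t$ is
$$\sum_{i\ne j}P_{t-1}\xi_{ti}\,\langle h_{t-1},\xi_{tj}\rangle+(m-1)\theta_t\sum_iP_{t-1}\xi_{ti},$$
and the two sums are conditionally orthogonal. Put $e_t=\langle h_t,\Sigma h_t\rangle$ and $\ell_t=\bar m(2e_{t-1}+m\theta_t^2)$. For any bounded operator $F$,
\begin{equation}\label{inc}
\E_{t-1}|F(h_t-h_{t-1})|^2\le\ell_t\,\E_{t-1}|FP_{t-1}\xi_{t1}|^2.
\end{equation}
For $F=\Sigma^{1/2}$ the last factor is $O(v)$. Hence $\E e_t\le(1+O(1/G))\E e_{t-1}+O(m\theta_t^2/G)$, and so $\E e_t\lesssim\varpi$. Doob's inequality gives $\max_te_t=O_P(\varpi)$, which proves (a). Also $\sum_t\ell_t=O_P(\varpi/v)$.

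By Lenglart's inequality, a martingale whose predictable quadratic variation is $O_P(x)$ has squared norm $O_P(x)$. For (b) and (c) it is thus enough to bound the last factor in (\ref{inc}), uniformly in $t$.

For $F=\Pi_V$ this factor is at most $\sum_j|\Sigma^{1/2}P_{t-1}u_j|^2$, where $(u_j)$ is an orthonormal basis of $V$. Since $P_tu_j=h_t(u_j,0)$, it is $O_P(\kappa)$. This proves (b).

For $F=I$ it is at most $4z+2\chi_{t-1}$, where $\chi_t=\|\Sigma^{1/2}(P_t-I)\|_{HS}^2$. By Lemma \ref{mom}(b), $\E_{t-1}\chi_t-\chi_{t-1}\lesssim(z+\chi_{t-1})/G$. Doob's inequality gives $\max_t\chi_t=O_P(z)$, which proves (c).

Finally,
$$y_t^THy_t-\bar m\theta_t^2=2(m-1)\theta_t\sum_i\langle h_{t-1},\xi_{ti}\rangle+\sum_{i\ne j}\langle h_{t-1},\xi_{ti}\rangle\langle h_{t-1},\xi_{tj}\rangle.$$
These martingale differences have total conditional variance $O_P(m\mathsf s\varpi+\varpi^2/v)$. Since $\varpi\lesssim\varsigma\sqrt v(|u|^2+\mathsf s)$, (d) follows. \eop

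\begin{lemma}\label{bias}
Suppose that $\|f_g-f_{g'}\|_{(s)}\le2L$ for all $g,g'$. Let $\widehat\Psi$ be bounded, even and at least $c(1-|\nu/J|^{2s})_+$. Then the matrix with entries $G^{-1}\int(f_g-\bar f)\,\Psi*(f_{g'}-\bar f)$ has $k$-th eigenvalue at least $c(\lambda_k(\mathcal C)-L^2J^{-2s})$. For $\Psi=\Phi$ this eigenvalue is $v\lambda_k(S)$.
\end{lemma}

\pf{Lemma \ref{bias}}
Let $Fa=G^{-1/2}\sum_ga_g(f_g-\bar f)$ with $|a|=1$. A linear functional of norm one for $\|\cdot\|_{(s)}$ maps the $f_g-\bar f$ into an interval of length $2L$. Their images thus have variance at most $L^2$, which gives $\|Fa\|_{(s)}\le L$. So the quadratic form of the matrix at $a$ is at least $c(\|Fa\|_2^2-L^2J^{-2s})$. Since $FF^*=\mathcal C$, the min-max principle gives the bound. For $\Psi=\Phi$ the matrix is the Gram matrix of the vectors $G^{-1/2}(\mu_g-\bar\mu)$ in $\HH$. \eop

\begin{lemma}\label{prior}
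Fix $0<\eta<1/4$. Let $R'=(1-\eta)R$, $p_0=R'1_{[0,1/R']}$ and $\mathcal I=[0,(1+\eta)/R]$. As $r\to0$, there is a random function $\varphi$ supported in $\mathcal I$ such that, surely,
$$\int\varphi=0,\qquad\|\varphi\|_\infty=o(1),\qquad\|\varphi\|_{(s)}\le(1-\eta/2)L,\qquad\|\varphi\|_2^2\ge(1-2\eta)r^2.$$
For an independent copy $\varphi'$, the variable $\mathsf t=\int\varphi\varphi'/R'$ satisfies $\E e^{x\mathsf t}\le(1+o(1))e^{x^2v_r/2}$ uniformly in $x\in\R$, where
$$v_r\sim(1-\eta)^{-2-1/s}(r/r_n^*)^{4+1/s}\,v.$$
Consequently $\E e^{x\mathsf t^2/2}\le(1+o(1))(1-xv_r)^{-1/2}$ for $0\le x<1/v_r$.
\end{lemma}

\pf{Lemma \ref{prior}}
Let $\ell=1/R$ and $\nu_j=2\pi j/\ell$. For $j\ge1$ put $e_j=\sqrt{2/\ell}\cos(\nu_j\cdot)$ and $e_{-j}=\sqrt{2/\ell}\sin(\nu_j\cdot)$. Define $J$ by $J^{2s}=(4s+1)(1-\eta)^2L^2/r^2$. For $j\ne0$ take $a_j\ge0$, with $a_j^2$ proportional to $(1-|\nu_j/J|^{2s})_+$ and $\sum_ja_j^2=r^2$. Riemann sums give
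$$\max_ja_j^2\asymp\frac{r^2}J,\qquad\sum_ja_j^2|\nu_j|^{2s}\to(1-\eta)^2L^2,\qquad\sum_ja_j^4\sim\frac{2\pi(2s+1)Rr^4}{(4s+1)J}.$$
Let $\chi$ be the convolution of $1_{[0,\ell]}$ with a smooth density supported in $[0,\eta\ell]$. Its translates by multiples of $\ell$ sum to one. Hence $\int\chi e_j=0$, and the matrix $\mathsf G=(\int\chi^2e_je_k)$ has norm at most one. Also $\int\chi^2\ge(1-\eta)\ell$. With independent Rademacher variables $\zeta_j$, let
$$\varphi=\chi\sum_j\zeta_ja_je_j.$$

The mean of $\|\varphi\|_2^2$ is $r^2\int\chi^2/\ell\ge(1-\eta)r^2$, and its variance is at most $2r^2\max_ja_j^2=o(r^4)$. Bernstein's inequality for trigonometric polynomials reduces the supremum of the sum to $O(J)$ points. Hoeffding's inequality then gives $\|\varphi\|_\infty=O_P(r\sqrt{\log J})=o_P(1)$.

Write $\widehat\varphi(\nu)=\sum_jc_j\widehat\chi(\nu-\nu_j)$, where $\sum|c_j|^2=r^2/\ell$. In $|\nu|^s\widehat\varphi(\nu)$, replace $|\nu|^s$ by $|\nu_j|^s$ in the $j$-th term. We obtain the transform of $\chi\sum_j\zeta_ja_j|\nu_j|^se_j$, a function of norm at most $(1-\eta)L+o(1)$. For $|\nu_j|\le J$,
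$$\big||\nu|^s-|\nu_j|^s\big|\lesssim J^{(s-1)_+}(1+|\nu-\nu_j|)^{s+1}.$$
By the rapid decay of $\widehat\chi$ and the Cauchy--Schwarz inequality, the error has norm $O(J^{(s-1)_+}r)=o(1)$. This proves the Sobolev bound.

Let $\mathsf A=\operatorname{diag}(a_j)$, so that $R'\mathsf t=\zeta^T\mathsf A\mathsf G\mathsf A\zeta'$. We have $|\mathsf G_{jk}|\lesssim(1+||j|-|k||)^{-2}$, and $x\mapsto(1-|x|^{2s})_+^{1/2}$ is uniformly continuous. Schur's test gives $\|\mathsf A\mathsf G-\mathsf G\mathsf A\|=o(\max_ja_j)$. Hence, for every $\zeta'$,
$$|\mathsf A\mathsf G\mathsf A\zeta'|\le|\mathsf A^2\zeta'|+o(r\max_ja_j)=(1+o(1))\Big(\sum_ja_j^4\Big)^{1/2}.$$
Averaging over $\zeta$ gives $\E e^{x\mathsf t}\le e^{x^2v_r/2}$ with $v_r\sim R'^{-2}\sum_ja_j^4$. By (\ref{rstar}) this is the stated value.

Finally, condition $\varphi$ on the event, of probability $1-o(1)$, where the bounds on $\|\varphi\|_2$ and $\|\varphi\|_\infty$ hold. This multiplies the exponential moments by at most $1+o(1)$. The last claim follows by integrating $x$ against a centred Gaussian law. \eop

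\end{document}
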